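# Loss Minimization on Noisy Data Yields Multicalibration at Every Large Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Błasiok, Gopalan, Hu, Kalai and Nakkiran showed that a network minimizing squared loss among networks of its size is multicalibrated with respect to smaller networks, unless that size is one of a bounded number of *unlucky* ones. Their bound does not say where the unlucky sizes lie, and these can be arbitrarily large.

We ask whether noise in the data confines bad luck to small sizes, and show that it does. For ReLU networks on noisy Gaussian features with arbitrary labels, every size above a dimension-free threshold is lucky. If size counts parameters, the same holds for every distribution on the Boolean cube under bit noise. For juntas we determine the threshold. With auditors of size $k$ and error $\gamma$, the last unlucky size is $\Theta(k^2/\gamma^4)$ in the worst case, the square of the bound on their number. Finally, dropout gives ReLU networks a polynomial threshold on every distribution.

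## 1 Introduction

Let $\mathcal D$ be a distribution over examples $(x,y)\in\mathcal X\times\{0,1\}$. A predictor $f:\mathcal X\to[0,1]$ is usually trained to reduce a loss such as $L(f)=\mathbb E[(y-f(x))^2]$. Multicalibration asks in addition that no simple auditor find a systematic error in its predictions.

**Definition 1.1** (Multicalibration [HKRR18, KKG+22]). Let $\mathcal C$ be a class of auditors $c:\mathcal X\times[0,1]\to[-1,1]$. A predictor $f$ is $(\mathcal C,\gamma)$-MC if
$$\big|\mathbb E[c(x,f(x))\,(y-f(x))]\big|\le\gamma\qquad\text{for all }c\in\mathcal C.$$

### 1.1 Unlucky Sizes and Smoothed Analysis

Let $\mathcal F_n$ be the predictors of size at most $n$ in some model, and let $\mathrm{OPT}_n=\inf_{f\in\mathcal F_n}L(f)$. Call $f\in\mathcal F_n$ *$\varepsilon$-loss-optimal* if $L(f)\le \mathrm{OPT}_n+\varepsilon$.

**Definition 1.2.** A size $n$ is *$\alpha$-lucky* if, for all $\varepsilon>0$, every $\varepsilon$-loss-optimal $f\in\mathcal F_n$ is $(\mathcal C,\sqrt{\alpha+\varepsilon})$-MC. Otherwise it is *$\alpha$-unlucky*.

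Throughout, $\alpha\in(0,1]$ plays the role of $\gamma^2$.

Let $\mathsf{NN}_n$ and $\mathsf{NN}_k^*$ denote ReLU predictors with $n$ nodes and ReLU auditors with $k$ nodes. Błasiok et al. [BGHKN24] proved the following.

- At most $(k+2)/\alpha$ sizes are $\alpha$-unlucky for $\mathsf{NN}_n$ against $\mathsf{NN}^*_k$.
- The analogous count for juntas is $\Theta(k/\alpha)$ in the worst case.
- A learner who lets a size penalty choose $n$ avoids the unlucky sizes.

None of this certifies a size that is fixed in advance. Their response appeals to smoothed analysis [ST04]: a random $n$ is probably lucky. But sizes are often dictated by hardware, and smoothed analysis normally perturbs the instance, which here is the data.

**Question 1: If the features are slightly noisy, is every sufficiently large size lucky?**

Each distribution has finitely many unlucky sizes, so the question concerns a threshold that is uniform over distributions and dimensions. Without noise there is none. Every $n\ge2$ is unlucky for some labeling of the uniform distribution on an interval, with $k$ and $\alpha$ absolute constants (Proposition B.1).

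### 1.2 Our Contribution: Multicalibration at Every Large Size

We first answer Question 1 for the networks and objective of [BGHKN24]. Let $\nu=N(0,I_d)$ and $\sigma\in(0,1)$. Call $\mathcal D$ *$(K,\sigma)$-smoothed* if it is the law of
$$\big(\sqrt{1-\sigma^2}\,z+\sigma\xi,\ y\big),$$
where $\xi\sim\nu$ is independent of $(z,y)$, and $z$ has a density $g$ with respect to $\nu$ satisfying $\mathbb E_\nu[g^2]\le K$. Gaussian features have $K=1$. The label may depend on $z$ arbitrarily.

**Theorem 1.3.** *There is $N=N(k,\alpha,K,\sigma)$ such that, in every dimension and for every $(K,\sigma)$-smoothed distribution, every $n\ge N$ is $\alpha$-lucky for $\mathsf{NN}_n$ against $\mathsf{NN}_k^*$.*

Our $N$ is explicit but large: it is a tower of exponentials of height $O(K/(\sigma\alpha)^2)$ with $k$ at the top.

The theorem does not follow from realizability. Take $z\sim\nu$ and $y=\mathbf 1[\|z\|^2>d]$. Then $\|x\|$ predicts $y$ with constant advantage. An $n$-node network sees only $n$ linear forms, so its advantage vanishes as $d\to\infty$.

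**Arbitrary Distributions.** Some hypothesis on $z$ is necessary in Theorem 1.3 (Remark B.2). On the cube, we can dispense with it by measuring size in parameters or in features. For $\rho\in(0,1)$, call $\mathcal D$ *$\rho$-noisy* if it arises from an arbitrary distribution on $\{\pm1\}^d\times\{0,1\}$ by replacing each feature, independently with probability $\rho$, by a uniform sign.

Let $\mathsf{PN}_n$ and $\mathsf{PN}^*_k$ be the ReLU predictors and auditors with at most $n$ and $k$ parameters. Let $\mathcal J_n$ be the *$n$-juntas*, the predictors depending on at most $n$ features. Let $\mathcal J_k^*$ be the auditors depending on the prediction and at most $k$ features.

**Theorem 1.4.** *For every $\rho$-noisy distribution:*

1. *every $n\ge k^2/(4\rho\alpha^2)$ is $\alpha$-lucky for $\mathcal J_n$ against $\mathcal J_k^*$;*
2. *every $n\ge 2^{Ck^2/(\rho\alpha^2)}$ is $\alpha$-lucky for $\mathsf{PN}_n$ against $\mathsf{PN}_k^*$, where $C$ is an absolute constant.*

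**Proof Sketch.** As in [BGHKN24], it suffices to show that $\mathrm{OPT}_n-\mathrm{OPT}_{n+t}$ is small for $t\approx k$. They show this for most $n$ by telescoping. We show it for all large $n$ by proving that, on noisy data, *every* large predictor can be pruned at little cost.

On the cube, the number of corrupted features among any $n$ fluctuates by about $\sqrt{\rho n}$. Corrupting $t\ll\sqrt{\rho n}$ more is undetectable, so $t$ features can be discarded.

Discarding features need not save any nodes, so Theorem 1.3 requires a different argument. We find a long run of nodes whose new input directions have little influence on the distribution. We freeze those directions and round the earlier ones to a grid. The whole run then becomes a lookup table, which is smaller than the run itself.

### 1.3 Lower Bound

Juntas have at most $k/\alpha$ unlucky sizes, so one might expect noise to push all of them below $O(k/\alpha)$. In fact the quadratic threshold is correct.

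**Theorem 1.5.** *For every $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. Let $n,k\ge1$ and $\gamma=c_\rho\min\{1,k^2/n\}^{1/4}$. For some $\rho$-noisy distribution, no $\gamma^2$-loss-optimal $f\in\mathcal J_n$ is $(\mathcal J_k^*,2\gamma)$-MC. A single auditor, which ignores the prediction, witnesses all these failures.*

Thus for $\alpha\le c_\rho^2$, each $n\le c_\rho^4k^2/\alpha^2$ is $\alpha$-unlucky for some $\rho$-noisy distribution. Together with Theorem 1.4, this determines the worst-case multicalibration error of an optimal $n$-junta at every size:
$$\Theta_\rho\big(\min\{1,k^2/n\}^{1/4}\big).$$

### 1.4 Multicalibration from Dropout

The noise can also come from the learner. A *dropout network* of size $n$ has $n$ hidden ReLU nodes and an affine readout clipped to $[0,1]$. On each evaluation, each hidden node is zeroed independently with probability $\rho$ [SHK+14]. This is a randomized predictor, so the expectations in $L$ and in Definition 1.1 include the dropout mask.

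**Theorem 1.6.** *Let $\rho\in(0,1/2]$ and $t=(k+2)\lceil\log_2(2(k+2)/\alpha)\rceil$. On every distribution, every $n\ge t^2/(\rho\alpha^2)$ is $\alpha$-lucky for dropout networks against $\mathsf{NN}_k^*$. If the dropout rate is drawn uniformly from $[0,\rho]$ on each evaluation, then every $n\ge 2t/(\rho\alpha)$ is $\alpha$-lucky.*

For fixed $\rho$, the second threshold exceeds the count $(k+2)/\alpha$ only by a logarithmic factor.

### 1.5 Related Work

The closest work is [BGHKN24]. Later results of the same kind also leave the size dependent on the instance. Błasiok et al. [BGHN23] obtain calibration from structural risk minimization. Dwork and Tankala [DT25] construct simulators whose size depends on the target. Eaton et al. [EGH+26] bound the disagreement of two near-minimizers in terms of $\mathrm{OPT}_n-\mathrm{OPT}_{2n}$, which is small at some size in a bounded range. We know of no earlier work that uses noise to bound the largest unlucky size. Smoothed models of learning [KST09, CKK+24] have mainly been used to obtain efficient algorithms.

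Several of our tools are borrowed. The first bound in Lemma 3.1 is a form of the standard fact that an event on $n$ random bits has threshold width $\Omega(1/\sqrt n)$; see [O'D14]. Section 4 combines gate elimination by linear substitution [Pan66] with the pigeonhole argument over rapidly growing scales used in regularity lemmas. Lemma 5.1 uses standard arguments for channel coding, soft covering and wiretap channels [PPV10, HV93, GCP16]. Appendix B uses Telgarsky's sawtooth [Tel16]. Minimizers of the dropout loss are studied in [HL16], and stability under dropout is used to free up nodes in [KWL+19].

### 1.6 Paper Organization

Section 2 fixes the models. Section 3 treats bit noise and dropout, and Section 4 treats Gaussian noise. Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2 Preliminaries

A network is a sequence of nodes. Each applies $\mathsf{ReLU}(a)=\max(0,a)$ to an affine function of the input and of earlier nodes, and the last node is the output. Predictors take values in $[0,1]$. Auditors take values in $[-1,1]$, and their output node may omit the ReLU. A network has one parameter per node and one per edge, including edges from inputs. The map
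$$\mathrm{clip}(a)=\mathsf{ReLU}(1-\mathsf{ReLU}(1-a))$$
projects $\mathbb R$ onto $[0,1]$ using two nodes.

We write $d_{\rm TV}$ for total variation distance and $\|\cdot\|$ for the $L^2$ norm of a function. Changing $\mathcal D$ by $\delta$ in total variation changes the loss of any predictor by at most $\delta$.

**Lemma 2.1** ([HKRR18, BGHKN24]). *Let $\beta=\mathbb E[c(x,f(x))(y-f(x))]$ and $h(x)=\mathrm{clip}(f(x)+\beta c(x,f(x)))$. Then $L(h)\le L(f)-\beta^2$.*

*Proof.* Before clipping, the loss is $L(f)-2\beta^2+\beta^2\mathbb E[c^2]$. Clipping does not increase it. ∎

For an auditor of size $k$, this update increases the size by at most $t$, where
$$t=k+2\ \text{ for }\mathsf{NN},\qquad t=k+5\ \text{ for }\mathsf{PN},\qquad t=k\ \text{ for }\mathcal J. \tag{1}$$
For networks, it adds the auditor, two nodes and three edges. An affine output node of the auditor is merged into the first new node.

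**Lemma 2.2** ([BGHKN24]). *With $t$ as in (1), if $\mathrm{OPT}_n\le\mathrm{OPT}_{n+t}+\alpha$, then $n$ is $\alpha$-lucky.*

*Proof.* For $\varepsilon$-loss-optimal $f$, Lemma 2.1 gives $\beta^2\le L(f)-\mathrm{OPT}_{n+t}\le\varepsilon+\alpha$. ∎

## 3 Multicalibration from Independent Noise

A few extra corruptions can be hidden among many random ones.

**Lemma 3.1.** *Let $R$ contain each element of $[n+t]$ independently with probability $\rho$. Let $J$ be an independent uniform $t$-subset of $[n+t]$. Then*
$$d_{\rm TV}(R,R\cup J)\le \frac{t}{2\sqrt{\rho n}}.$$
*If the inclusion probability is first drawn uniformly from $[0,\rho]$, the distance is at most $t/(\rho n)$.*

*Proof.* Add the elements of $J$ one at a time in random order, conditioning on those already added. By the triangle inequality, it suffices to bound the effect of adding one uniform element of a ground set of size $m\ge n$.

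Let $\mu_p$ be the law of a random subset with inclusion probability $p$. After the addition, a set $B$ has probability
$$\frac1m\sum_{j\in B}p^{|B|-1}(1-p)^{m-|B|}=\frac{|B|}{pm}\,\mu_p(B).$$
For $p=\rho$, the distance is therefore $\frac12\mathbb E_{\mu_\rho}\big|\frac{|B|}{\rho m}-1\big|$. By Cauchy–Schwarz this is at most $1/(2\sqrt{\rho m})$.

For a random rate, use the identity $\big(\frac{|B|}{pm}-1\big)\mu_p(B)=\frac{1-p}{m}\,\partial_p\mu_p(B)$. The change in the law is
$$\frac1{\rho m}\int_0^\rho(1-p)\,\partial_p\mu_p\,dp=\frac1{\rho m}\Big[(1-\rho)\mu_\rho+\int_0^\rho\mu_p\,dp-\mu_0\Big].$$
The bracket is a difference of two probability measures, so the distance is at most $1/(\rho m)$. ∎

**Lemma 3.2** (Pruning features). *Let $\mathcal D$ be $\rho$-noisy, and let the predictor $h$ depend only on a set $S$ of $m+t$ features. Then some $t$ features in $S$ can be fixed to constants while increasing the loss by at most $t/(2\sqrt{\rho m})$.*

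*Proof.* Let $R\subseteq S$ be the features replaced by the noise. Fix a uniform $t$-subset $J\subseteq S$ to independent uniform signs. Averaged over these choices, this has the same effect on the law of $(x_S,y)$ as replacing $R$ by $R\cup J$. Lemma 3.1 bounds the average increase in loss, and some choice does at least as well as the average. ∎

*Proof of Theorem 1.4.* For part 1, let $h\in\mathcal J_{n+k}$. If $h\notin\mathcal J_n$, Lemma 3.2 reduces it to an $n$-junta at cost at most $k/(2\sqrt{\rho n})\le\alpha$. Now apply Lemma 2.2.

For part 2, put $t=k+5$ and $m=\lceil t^2/(4\rho\alpha^2)\rceil$, and let $n\ge4^{m+t}$. Suppose $h\in\mathsf{PN}_{n+t}$ has edges from exactly $r$ features.

If $r\ge m+t$, Lemma 3.2 fixes $t$ of these features at cost at most $\alpha$. Absorbing them into the biases removes at least $t$ edges, which leaves a predictor in $\mathsf{PN}_n$.

If $r<m+t$, let $S$ be the set of these features. For $a\in\{\pm1\}^S$, the node $\mathsf{ReLU}(\langle a,x_S\rangle-r+1)$ computes $\mathbf 1[x_S=a]$. A lookup table therefore computes $h$ with $(r+2)2^r+1\le4^{r+1}\le n$ parameters.

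Hence $\mathrm{OPT}_n\le\mathrm{OPT}_{n+t}+\alpha$, and Lemma 2.2 applies. ∎

**Remark 3.3.** If each example has its own noise rate, drawn independently and uniformly from $[0,\rho]$, the same proof lowers the junta threshold to $k/(\rho\alpha)$.

### 3.1 Dropout

Under dropout, Lemma 3.1 prunes nodes directly. What remains is to implement the update with unreliable nodes.

*Proof of Theorem 1.6.* Let $f$ be an $\varepsilon$-loss-optimal dropout network and let $c\in\mathsf{NN}^*_k$. Define $\beta$ and $h$ as in Lemma 2.1, treating the mask of $f$ as part of the input. With $k+2$ additional reliable nodes we could compute $h$. Two nodes clip the old readout, at most $k$ evaluate $c$, and the new readout is $\mathrm{clip}(f+\beta c)$.

Put $\ell=t/(k+2)$. Replace each reliable node $\mathsf{ReLU}(a)$ by $\ell$ ordinary nodes
$$g_i=b_i\,\mathsf{ReLU}(a-g_1-\dots-g_{i-1}),\qquad i=1,\dots,\ell,$$
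where $b_i\in\{0,1\}$ is the mask bit. Unless all $\ell$ nodes are dropped, $\sum_ig_i=\mathsf{ReLU}(a)$. Later nodes and the readout use this sum. The resulting network has size $n+t$, and it differs from $h$ with probability at most $(k+2)2^{-\ell}\le\alpha/2$.

Now delete a uniform set $J$ of $t$ hidden nodes. This replaces the set $R$ of dropped nodes by $R\cup J$. Under either hypothesis on $n$, Lemma 3.1 shows that the average loss increases by at most $\alpha/2$. Hence
$$\mathrm{OPT}_n\le L(h)+\alpha\le L(f)-\beta^2+\alpha,$$
and so $\beta^2\le\alpha+\varepsilon$. ∎

## 4 Multicalibration from Gaussian Noise

Theorem 1.3 follows from Lemma 2.2 and the next theorem with $t=k+2$.

**Theorem 4.1** (Pruning nodes). *Let $s=\lceil\sqrt K/(\sigma\alpha)\rceil$ and $Q=4s^2+2$. For $t\ge1$, define*
$$m_0=0,\qquad m_{j+1}=Q^{m_j}+2Qm_j+t+2.$$
*For every $(K,\sigma)$-smoothed distribution and every $n\ge m_{s^2}$, the classes $\mathsf{NN}_n$ satisfy $\mathrm{OPT}_n\le\mathrm{OPT}_{n+t}+\alpha$.*

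The weights are unbounded, so a tiny change to the input can change the output completely. We therefore modify the input in a way that nearly preserves its joint law with the label.

In this section, norms are taken with respect to $\nu$. For $b\in\{0,1\}$, let $q_b$ be the density of $\Pr[x\in\cdot\,,\,y=b]$ with respect to $\nu$.

**Lemma 4.2.** $\sum_b\|\nabla q_b\|^2\le K/\sigma^2$.

*Proof.* Let $g_b$ be the corresponding density for $z$. Since $g_0+g_1=g$, we have $\sum_b\|g_b\|^2\le K$. Let $g_b^{=j}$ be the degree-$j$ part of the Hermite expansion of $g_b$. The noise multiplies this part by $(1-\sigma^2)^{j/2}$ [O'D14, Chapter 11]. Therefore
$$\|\nabla q_b\|^2=\sum_j j(1-\sigma^2)^j\|g_b^{=j}\|^2\le\sigma^{-2}\|g_b\|^2.\qquad∎$$

Cut $\mathbb R$ at the points $i/s$, for integers $|i|\le2s^2$. This gives $Q$ intervals. Given orthogonal subspaces $U$ and $W$, write $x=(u,w,x')$ according to $U\oplus W\oplus(U+W)^\perp$. In an orthonormal basis of $U$, products of the intervals partition $U$ into $Q^{\dim U}$ boxes. Let $B(u)$ be the box containing $u$.

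**Lemma 4.3.** *Suppose $q$ and $\nabla q$ are square integrable, and let $\bar q=\mathbb E_\nu[q\mid B(u),x']$. Then*
$$\|q-\bar q\|^2\le s^{-2}\|\nabla_Uq\|^2+\|\nabla_Wq\|^2.$$

*Proof.* By truncating the Hermite expansion, we may assume that $q$ is a polynomial. Given the box and $x'$, the remaining coordinates are independent. By the Efron–Stein inequality, it suffices to prove a Poincaré inequality for each coordinate. For a coordinate of $w$, this is the Gaussian Poincaré inequality, with constant $1$.

For a coordinate of $u$, symmetry lets us consider an interval $I$ with left endpoint $a\ge0$. Let $\varphi$ be the Gaussian density. It suffices to show that every polynomial $p$ with $p(a)=0$ satisfies
$$\int_Ip^2\varphi\le s^{-2}\int_I(p')^2\varphi.$$

If $I$ has length $1/s$, Cauchy–Schwarz and the monotonicity of $\varphi$ give $p(v)^2\varphi(v)\le s^{-1}\int_I(p')^2\varphi$ for $v\in I$. Integrating over $v$ proves the claim.

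If $I=[2s,\infty)$, integration by parts gives
$$\int_Ip^2\varphi\le\frac1{2s}\int_Iv\,p(v)^2\varphi(v)\,dv=\frac1s\int_Ipp'\varphi,$$
and Cauchy–Schwarz proves the claim. ∎

*Proof of Theorem 4.1.* Let $h\in\mathsf{NN}_{n+t}$. By adding dummy nodes at the front, assume that it has exactly $n+t$ nodes.

*Choosing the directions.* Let $V_j\subseteq\mathbb R^d$ be the span of the input weight vectors of the first $m_j$ nodes. The spaces $V_{j+1}\cap V_j^\perp$, for $0\le j<s^2$, are mutually orthogonal. By Lemma 4.2, one of them, say $W=V_{j+1}\cap V_j^\perp$, satisfies
$$\sum_b\|\nabla_Wq_b\|^2\le\frac K{\sigma^2s^2}.$$
Set $U=V_j$ and $r=\dim U\le m_j$. Lemmas 4.2 and 4.3 give
$$\sum_b\|q_b-\bar q_b\|^2\le\frac{2K}{\sigma^2s^2}\le2\alpha^2.$$
Let $\bar{\mathcal D}$ be the distribution with densities $\bar q_0,\bar q_1$. By Cauchy–Schwarz,
$$d_{\rm TV}(\mathcal D,\bar{\mathcal D})\le\tfrac12\sum_b\|q_b-\bar q_b\|\le\alpha. \tag{2}$$

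*Rounding the input.* For each box $B$, draw $u_B$ from the standard Gaussian on $U$ conditioned on $B$. Independently, draw a standard Gaussian $w^*\in W$. Define
$$\Phi(u,w,x')=(u_{B(u)},w^*,x').$$
Averaged over these draws, $(\Phi(x),y)$ has law $\bar{\mathcal D}$. By (2), we can fix the draws so that $L(h\circ\Phi)\le L(h)+\alpha$.

*Eliminating nodes.* Let $e_B=\mathbf 1[u\in B]$. The vector $\Phi(x)$ is an affine function of $x$ and the $e_B$. The first $m_{j+1}$ nodes of $h$ depend on the input only through its projection onto $V_{j+1}=U\oplus W$. On input $\Phi(x)$, each of them is therefore a function of $B(u)$, and so is a linear combination of the $e_B$. Once the $e_B$ are available, all these nodes can be deleted. The remaining nodes compute $h\circ\Phi$ after a change of weights.

It remains to compute the $e_B$. For each coordinate of $u$ and each cut point, use two nodes to form a steep ramp. Since $x$ has a density, all the ramps equal the corresponding step functions outside an event of arbitrarily small probability $\delta$. Interval indicators are affine functions of these steps. One more node for each box $B=B_1\times\dots\times B_r$ computes
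$$e_B=\mathsf{ReLU}\Big(\sum_{i=1}^r\mathbf 1[u_i\in B_i]-r+1\Big).$$
Finally, clip the output using two nodes, so that it always lies in $[0,1]$. The number of nodes is at most
$$(n+t-m_{j+1})+2Qm_j+Q^{m_j}+2=n.$$
Thus $\mathrm{OPT}_n\le L(h)+\alpha+\delta$. Let $\delta\to0$ and take the infimum over $h$. ∎

The proof applies unchanged to any loss with values in $[0,1]$, including classification error.

## 5 A Lower Bound

To prove Theorem 1.5, we construct $n$ noisy features such that dropping any one of them increases the loss by $\Omega(1/\sqrt n)$. We then add up to $k$ less valuable features, which the loss minimizer ignores and the auditor reads.

A *block* of length $m$ is a random pair $(z,\chi)\in\{\pm1\}^m\times[-1,1]$ with $\mathbb E\chi=0$. Let $x$ be the noisy copy of $z$. The *gain* of a set $S\subseteq[m]$ is
$$G(S)=\mathbb E\big[\mathbb E[\chi\mid x_S]^2\big].$$
Appendix A proves the following lemma using a code of rate close to capacity.

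**Lemma 5.1.** *There are $C,n_0\ge1$, depending only on $\rho$, such that for each $n\ge n_0$ some block of length $n$ has $G([n])\ge3/4$, and has $G(S)\le1/4$ whenever $|S|\le n-C\sqrt n$.*

Increase $C$ so that $C\ge\sqrt{n_0}$, and put $\Delta=\lceil C\sqrt n\rceil$. We need a block in which even a few deletions are costly.

**Lemma 5.2.** *For every $n\ge1$, there is a block of length between $n-\Delta$ and $n$ in which deleting any $j\le\Delta$ coordinates lowers the gain by at least $j/(8\Delta)$.*

*Proof.* If $n<n_0$, then $n\le\Delta$, and the empty block with $\chi=0$ works. Otherwise take the block of Lemma 5.1. Among sets with $|T|\ge n-2\Delta$, choose $T$ maximizing $G(T)-|T|/(8\Delta)$.

Comparison with $[n]$ gives $G(T)\ge1/2$, so $|T|>n-\Delta$. Every $S\subseteq T$ with $|T\setminus S|=j\le\Delta$ was therefore a candidate, and $G(T)-G(S)\ge j/(8\Delta)$. Keep only the coordinates in $T$. ∎

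As in [BGHKN24], the auditor will be built from majority. Put $\kappa=(1-\rho)^2/3$.

**Lemma 5.3.** *Let $z$ be uniform on $\{\pm1\}^\ell$, where $\ell\ge1$, and let $\chi=\mathrm{sign}(\sum_iz_i)$, with $\mathrm{sign}(0)=0$. Then $G([\ell])\ge\kappa$, and $G(S)\le\frac{|S|}\ell G([\ell])$ for all $S$.*

*Proof.* The sum $Z=\sum_iz_i$ has $\mathbb EZ^2=\ell$ and $\mathbb EZ^4\le3\ell^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{\ell/3}$. By Cauchy–Schwarz,
$$G([\ell])\ge\frac1\ell\Big(\mathbb E\Big[\chi\sum_ix_i\Big]\Big)^2=\frac{(1-\rho)^2(\mathbb E|Z|)^2}\ell\ge\kappa.$$

Next, let $g(x)=\mathbb E[\chi\mid x]$. In terms of Fourier coefficients, $G(S)=\sum_{\emptyset\ne A\subseteq S}\hat g(A)^2$. By symmetry this depends only on $|S|$. A uniform set of that size contains a given nonempty $A$ with probability at most $|S|/\ell$. Averaging gives the second claim. ∎

*Proof of Theorem 1.5.* Let $k'=\min(k,\Delta)$. Take three independent blocks, with signals $\chi_i$ and gains $G_i$:

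1. the block of Lemma 5.2, whose length we call $m$;
2. a majority block of length $n-m\le\Delta$, with $\chi_2=0$ if $m=n$;
3. a majority block of length $k'$.

Let $b=\sqrt{\kappa k'/(576\Delta)}\le1/6$. Given the blocks, draw $y\in\{0,1\}$ with mean
$$\tfrac12+\tfrac16\chi_1+\tfrac16\chi_2+b\chi_3.$$
Applying noise to all $n+k'$ features gives a $\rho$-noisy distribution.

For a set $S$ of features, let $f_S=\mathbb E[y\mid x_S]$. Write $G_i(S)$ for the gain of the part of $S$ in block $i$. By independence,
$$L(f_S)=\tfrac14-\tfrac1{36}G_1(S)-\tfrac1{36}G_2(S)-b^2G_3(S).$$

Let $S_0$ be the $n$ features of the first two blocks. Any $f\in\mathcal J_n$ depends only on some set $S$ of exactly $n$ features. If $S$ contains $j$ features of the third block, then it omits exactly $j\le\Delta$ features of $S_0$. By Lemmas 5.2 and 5.3,
$$L(f_S)-L(f_{S_0})\ge\frac1{36}\cdot\frac{\kappa j}{8\Delta}-\frac{b^2j}{k'}=\frac{b^2j}{k'}.$$

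Put $\gamma_0=\kappa b/10$, and suppose $f$ is $\gamma_0^2$-loss-optimal. Since $L(f)=L(f_S)+\|f-f_S\|^2$ and $f_{S_0}\in\mathcal J_n$,
$$\frac{b^2j}{k'}+\|f-f_S\|^2\le\gamma_0^2.$$
In particular, $j/k'\le1/4$ and $\|f-f_S\|\le b\sqrt\kappa/2$.

Let $c(x)=\mathbb E[\chi_3\mid x]$. This auditor depends only on the third block and takes values in $[-1,1]$. Let $\eta=\|c\|^2$. Lemma 5.3 gives $\eta\ge\kappa$ and $G_3(S)\le\eta/4$. Therefore
$$\begin{aligned}\mathbb E[c\,(y-f)]&=b(\eta-G_3(S))+\mathbb E[c\,(f_S-f)]\\&\ge\tfrac34b\eta-\tfrac12b\sqrt{\eta\kappa}\ \ge\ \tfrac14b\kappa\ >\ 2\gamma_0.\end{aligned}$$
Finally, $\Delta\le2C\sqrt n$ gives $\gamma_0\ge c_\rho\min\{1,k^2/n\}^{1/4}$ for a suitable $c_\rho>0$. The conclusion for $\gamma_0$ implies it for every smaller $\gamma$. ∎

## 6 Discussion

The junta threshold is tight for each fixed noise rate. We have no matching lower bounds for networks, and the tower in Theorem 1.3 and the exponential in Theorem 1.4 may be artifacts of our lookup tables. All our results concern near-minimizers of population loss, so they do not address optimization or sample size.

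**Future work.** The main open question is whether Theorem 1.3 holds with a polynomial threshold. Another is whether its density assumption can be replaced by $\mathrm{Cov}(z)\preceq I$.

**Risks.** Theorems 1.3 and 1.4 give multicalibration on the noisy distribution. They do not cover a model trained with noise and deployed on clean inputs. Similarly, Theorem 1.6 requires dropout to stay on at prediction time. Noise can also make a group impossible to recognize from its features, in which case multicalibration does not protect it.

## A A Code with a Sharp Threshold

*Proof of Lemma 5.1.* Given $z$, the density of $x_S$ with respect to the uniform measure is
$$\lambda_S(z,x)=\prod_{i\in S}\big(1+(1-\rho)z_ix_i\big).$$
For each fixed $x$, its mean over uniform $z$ is $1$. When $x$ is a noisy copy of $z$, the quantity $\ln\lambda_S$ is a sum of $|S|$ i.i.d. terms. Their mean $I>0$ and variance $V>0$ depend only on $\rho$. With $\tau=10\sqrt{Vn}$, Chebyshev's inequality gives
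$$\Pr\big[\,\big|\ln\lambda_S-I|S|\big|>\tau\,\big]\le0.01. \tag{3}$$

Let $M=\lceil e^{nI-2\tau}\rceil$. Draw $2M$ independent uniform codewords $z^{\chi,i}\in\{\pm1\}^n$, indexed by $\chi\in\{\pm1\}$ and $i\in[M]$. The block is $(z^{\chi,i},\chi)$ for uniform $(\chi,i)$. We show that, for large $n$, some codebook has both required properties.

*The full set.* Decode to the unique index whose codeword has $\ln\lambda_{[n]}\ge nI-\tau$, and guess if there is no unique such index. Apply (3) to the true codeword and Markov's inequality to the others. Averaged over codebooks, the error probability is at most
$$0.01+2Me^{-nI+\tau}\le0.02.$$
With probability at least $1/2$, the codebook therefore has error at most $0.04$. In that case the decoded sign $\hat\chi$ gives $G([n])\ge(\mathbb E[\chi\hat\chi])^2\ge0.92^2>3/4$.

*Smaller sets.* Let $|S|\le n-4\tau/I$. Given $\chi$, the density of $x_S$ is $p_\chi=\frac1M\sum_i\lambda_S(z^{\chi,i},\cdot)$. Split $\lambda_S=\lambda'+\lambda''$, where $\lambda'=\lambda_S\mathbf 1[\ln\lambda_S\le nI-3\tau]$.

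For independent uniform $z$ and $x$, we have $\mathbb E[(\lambda')^2]\le e^{nI-3\tau}$, and (3) gives $\mathbb E\lambda''\le0.01$. Bound the fluctuation of the $\lambda'$ part of $p_\chi$ by its standard deviation, and that of the $\lambda''$ part by twice its mean. Averaging over codebooks,
$$\mathbb E\|p_\chi-1\|_1\le\sqrt{e^{nI-3\tau}/M}+0.02\le0.15.$$

Changing one codeword changes $\|p_\chi-1\|_1$ by at most $2/M$. By McDiarmid's inequality, this norm exceeds $1/4$ with probability at most $e^{-M/200}$. There are at most $2^{n+1}$ pairs $(S,\chi)$, and $2^{n+1}e^{-M/200}<1/2$ for large $n$. So some codebook satisfies the decoding bound and all of these bounds. For it,
$$G(S)\le\mathbb E\big|\mathbb E[\chi\mid x_S]\big|=\tfrac12\|p_1-p_{-1}\|_1\le\tfrac14.$$
Take $C=\max\{1,40\sqrt V/I\}$. ∎

## B Unlucky Sizes without Noise

**Proposition B.1.** *Let $\mathcal X=\mathbb R$ and let $x$ be uniform on $[-1,1]$. For every $n\ge2$, some conditional law of $y$ makes $n$ a $2^{-42}$-unlucky size for $\mathsf{NN}_n$ against $\mathsf{NN}_{18}^*$.*

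*Proof.* Let $T(v)=1-2|v|=1+2v-4\,\mathsf{ReLU}(v)$. Each iteration of $T$ costs one node. Put $m=n-2$ and $b=2^{-17}$, and define
$$f_0=\mathrm{clip}\big(\tfrac12+\tfrac14T^{\circ m}\big)\in\mathsf{NN}_n,\qquad\psi=T^{\circ(m+15)},\qquad\mathbb E[y\mid x]=f_0+b\psi.$$
On $[-1,1]$, the function $\psi$ is a triangle wave with $\|\psi\|^2=1/3$. Its linear pieces have length $\ell=2^{-m-14}$, and it has an antiderivative bounded by $\ell/4$.

Let $f\in\mathsf{NN}_n$ and $e=f-f_0$. Each node at most doubles the number of linear pieces, so $e$ has at most $P=2^{m+3}$ pieces. On a piece $J$, integration by parts and the trivial bound give
$$\Big|\int_Je\psi\Big|\le\min(\ell,|J|)\max_J|e|\le2\sqrt\ell\,\Big(\int_Je^2\Big)^{1/2}.$$
The last step uses $|J|\max_Je^2\le4\int_Je^2$, which holds for affine $e$. Summing over pieces,
$$|\mathbb E[e\psi]|\le\sqrt{2\ell P}\,\|e\|=\|e\|/32.$$
If $f$ is $(b/16)^2$-loss-optimal, comparison with $f_0$ gives $\|e\|^2\le(b/16)\|e\|+(b/16)^2$. Hence $\|e\|\le b/8$.

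Let $c(v)$ be $T^{\circ15}$ applied to the projection of $4v-2$ onto $[-1,1]$. This auditor has $18$ nodes, is $(1/b)$-Lipschitz, and satisfies $c(f_0)=\psi$ on $[-1,1]$. Thus $\|c(f)-\psi\|\le1/8$, and
$$\mathbb E[c(f)(y-f)]=\mathbb E[c(f)(b\psi-e)]\ge b\big(\tfrac13-\tfrac18-\tfrac18\big)=\tfrac b{12}.$$
Since $b/12>2^{-21}$, Definition 1.2 fails for $\alpha=2^{-42}$ and all small $\varepsilon$. ∎

**Remark B.2.** Multiply the feature in Proposition B.1 by a large constant $A$, and then apply Gaussian noise with any fixed $\sigma\in(0,1)$. After rescaling, the resulting law converges in total variation to the noiseless one as $A\to\infty$. Rescaling preserves both network classes, and all losses and auditor correlations converge uniformly. So $n$ remains unlucky for large $A$, and Theorem 1.3 cannot hold without an assumption on $z$.
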